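# A short proof of the bounded real lemma for a switched Markov jump linear system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Markov jump linear systems whose transition probability matrix switches within a finite set, with nonanticipating disturbances and with every mode having positive probability at every time. Lutz and Stilwell showed that such a system is uniformly stable and strictly contractive in mean square exactly when some member of a sequence of finite systems of linear matrix inequalities is feasible. We give a short, self-contained proof. The solution is an average of finite-horizon storage matrices, and no analysis of Riccati equations is needed.

## I. Introduction

A switched Markov jump linear system is a linear system whose coefficients are selected by a finite Markov chain, while the transition matrix of the chain is itself selected from a finite list by an unknown switching sequence. A feedback loop closed over a lossy channel of changing quality is a typical instance. Lutz and Stilwell [1, Thm. 28] characterized uniform stability together with uniform disturbance attenuation for these systems, assuming that every mode always has positive probability. Their criterion is a finite set of linear matrix inequalities (LMIs) whose unknowns depend on the current mode and on the next $M$ switching values. We reprove this theorem for an arbitrary set of switching sequences and obtain an explicit sufficient value of $M$. Their stability criterion [1, Thm. 10] follows as a special case. Disturbances are taken to be nonanticipating, a convention that is implicit in [1] and cannot be dropped (Example 13).

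Seiler and Sengupta [2] prove a bounded real lemma for constant transition probabilities. Aberkane [3] treats known time-varying probabilities, in general by infinitely many LMIs. For deterministic switched systems, Lee and Dullerud [4] reduce the corresponding infinite family to a finite one by showing that a Riccati recursion forgets its boundary condition. Essick, Lee, and Dullerud [5] allow the unknowns to depend on future modes.

The argument in [1], which is the only proof of the theorem known to us, adapts the method of [4]. It shows that a perturbed Riccati recursion is well defined and bounded. It then compares two perturbations to prove that the system driven by the worst-case disturbance is exponentially stable. Finally, it uses this stability to show that Riccati solutions with consecutive horizons are close.

Our observation is that consecutive horizons need not be shown to be close. Finite-horizon storage matrices already satisfy the desired inequality, except that the horizon differs by one between its two matrix arguments. The inequality is affine, so it can be averaged over $M+1$ horizons. The mismatch then telescopes to a term of order $1/M$, and boundedness of the storage matrices is all that is required.

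The ingredients are classical. The storage matrices describe the available storage of Willems [6] on a finite horizon. Philippe et al. [7] use their deterministic counterparts for switched systems, but quote exactness of the LMIs from earlier work. The $\epsilon$-perturbation, the indicator inputs, and the splitting of the output in Lemma 7 follow [1], and the sufficiency proof is the usual dissipation argument. Averaging an orbit to make it almost invariant is the device of Krylov and Bogolyubov [8]. Related constructions sum finite-step Lyapunov functions [9], or combine value iterates into approximate certificates for games [10]. What we add is the use of averaging to solve these LMIs. None of the cited results is used in the proofs.

### Notation

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The symbol $\|\cdot\|$ stands for the Euclidean norm or the induced matrix norm. The symmetric $n\times n$ matrices form the set $\mathbb S_n$, ordered in the usual way, and the positive definite ones form $\mathbb S_n^+$. The indicator of an event is $\chi\{\cdot\}$. For a word $r=(r_1,\dots,r_h)$, put $r_{k:l}=(r_k,\dots,r_l)$, which is the empty word $\emptyset$ if $l<k$. For a random sequence $v$, put
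$$
\|v\|_{2,e}^2=\sum_{k=0}^\infty \mathbf E\|v(k)\|^2,\qquad
\|v\|_h^2=\sum_{k=0}^h \mathbf E\|v(k)\|^2 .
$$

## II. Preliminaries

Let $\mathcal N=\{1,\dots,N\}$, and let $\Pi(1),\dots,\Pi(J)$ be $N\times N$ stochastic matrices with entries $\pi_{ij}(s)$. Let $\Psi$ be any nonempty set of sequences $\psi:\mathbb N\to\{1,\dots,J\}$. Together with a fixed initial distribution $p(0)$, each $\psi\in\Psi$ determines a Markov chain $\theta$ on $\mathcal N$ whose step from time $k-1$ to time $k$ has transition matrix $\Pi(\psi(k))$. Write $p_i(k)=\mathbf P\{\theta(k)=i\}$. An expectation of future quantities given $\theta(t)=i$ refers to the chain started from $i$ at time $t$, so it is defined even if $p_i(t)=0$.

Given matrices $\mathcal G=\{(A(i),B(i),C(i),D(i)):i\in\mathcal N\}$, the switched system $(\mathcal G,\Pi,\Psi,p(0))$ is the family, indexed by $\psi\in\Psi$, of systems
$$
\begin{aligned}
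x(k+1)&=A(\theta(k))x(k)+B(\theta(k))w(k),\\
z(k)&=C(\theta(k))x(k)+D(\theta(k))w(k),
\end{aligned}\tag{1}
$$
with state $x(k)\in\mathbb R^n$, disturbance $w(k)\in\mathbb R^m$, and output $z(k)$. Put $\Phi(k,t)=A(\theta(k-1))\cdots A(\theta(t))$ for $k>t$, and $\Phi(t,t)=I$.

**Definition 1.** A disturbance $w$ is *nonanticipating* if, for all $k$ and $j$,
$$
\mathbf P\{\theta(k+1)=j\mid \theta(0),w(0),\dots,\theta(k),w(k)\}=\pi_{\theta(k)j}(\psi(k+1)).\tag{2}
$$
The nonanticipating disturbances with $\|w\|_{2,e}<\infty$ form the set $\ell_e^2$.

Condition (2) holds whenever $w$ is adapted to a filtration with respect to which $\theta$ is Markov. In particular, it holds if each $w(k)$ is a function of $\theta(0),\dots,\theta(k)$.

**Definition 2.** For $i\in\mathcal N$ and $X,Y\in\mathbb S_n$, let $\mathcal B(i,X,Y)\in\mathbb S_{n+m}$ be the matrix of the quadratic form
$$
\begin{aligned}
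\begin{bmatrix}y\\u\end{bmatrix}^{\mathsf T}\mathcal B(i,X,Y)\begin{bmatrix}y\\u\end{bmatrix}
={}&(A(i)y+B(i)u)^{\mathsf T}X(A(i)y+B(i)u)-y^{\mathsf T}Yy\\
&+\|C(i)y+D(i)u\|^2-\|u\|^2 .
\end{aligned}\tag{3}
$$

This is the function $\mathcal B$ of [1]. It is affine in $(X,Y)$, and for $\Delta\in\mathbb S_n$,
$$
\mathcal B(i,X,Y)=\mathcal B(i,X,Y+\Delta)+\begin{bmatrix}\Delta&0\\0&0\end{bmatrix}.\tag{4}
$$

## III. Switched Markov jump linear system

For $h,t\in\mathbb N_0$, let $\psi_h(t)=(\psi(t+1),\dots,\psi(t+h))$ and
$$
\Psi_h=\{\psi_h(t):\psi\in\Psi,\ t\in\mathbb N_0\}.
$$
Each $\Psi_h$ is finite, and $\Psi_0=\{\emptyset\}$. Any $l$ consecutive letters of a word in $\Psi_h$ form a word in $\Psi_l$. We shall study (1) along one word at a time.

**Definition 3.** Let $i\in\mathcal N$, $h\in\mathbb N_0$, and $r\in\Psi_h$. The *window* $(i,r)$ is system (1) on the times $0\le k\le h$, with $\theta(0)=i$ and transition matrices $\Pi(r_1),\dots,\Pi(r_h)$. Its initial state and disturbance are
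$$
x(0)=y,\qquad w(k)=f_k(\theta(1),\dots,\theta(k)),
$$
where $y\in\mathbb R^n$, $f_0\in\mathbb R^m$, and $f_k:\mathcal N^k\to\mathbb R^m$ are arbitrary.

We regard the list $f=(f_0,\dots,f_h)$ as a vector in a finite-dimensional Euclidean space $F_h$. The signals $x$, $w$, and $z$ of a window are linear in $(y,f)$.

### A. Stability

**Definition 4.** The switched system is *uniformly exponentially mean square stable* if, for some $c\ge1$ and $\lambda\in[0,1)$,
$$
\mathbf E[\Phi^{\mathsf T}(k,t)\Phi(k,t)\mid\theta(t)=i]\le c\lambda^{k-t}I
$$
whenever $\psi\in\Psi$, $i\in\mathcal N$, and $k\ge t\ge0$.

Stability enters the necessity proof only through the following standard estimate.

**Lemma 5.** *Suppose Definition 4 holds. Put $\kappa=\max_i\max\{1,\|B(i)\|,\|C(i)\|\}$ and $a=\kappa^2c/(1-\sqrt\lambda)^2$. Then, in every window,*
$$
\|x\|_h^2\le a\left(\|y\|^2+\|w\|_h^2\right).\tag{5}
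$$
*If $f=0$, then also $\|z\|_h\le\sqrt a\,\|y\|$.*

*Proof.* Let $v(0)=y$ and $v(k)=B(\theta(k-1))w(k-1)$ for $1\le k\le h$. Then $x=\sum_{d=0}^h x_d$, where $x_d(k)=\Phi(k,k-d)v(k-d)$ for $k\ge d$ and $x_d(k)=0$ otherwise.

The vector $v(k-d)$ is determined by $\theta(0),\dots,\theta(k-d)$. Condition on these modes. Since $r$ occurs in some $\psi\in\Psi$, the Markov property and Definition 4 give
$$
\mathbf E\|x_d(k)\|^2\le c\lambda^d\,\mathbf E\|v(k-d)\|^2 .
$$
Thus $\|x_d\|_h\le\sqrt c\,\lambda^{d/2}\|v\|_h$, and the triangle inequality yields $\|x\|_h\le(\sqrt a/\kappa)\|v\|_h$. Now (5) follows from $\|v\|_h^2\le\kappa^2(\|y\|^2+\|w\|_h^2)$. If $f=0$, then $\|v\|_h=\|y\|$ and $\|z\|_h\le\kappa\|x\|_h\le\sqrt a\,\|y\|$. ∎

### B. Disturbance attenuation

**Definition 6.** The switched system is *uniformly mean square strictly contractive* if, for some $\gamma\in(0,1)$, the response from $x(0)=0$ obeys $\|z\|_{2,e}\le\gamma\|w\|_{2,e}$ for every $\psi\in\Psi$ and $w\in\ell_e^2$.

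The main result is Theorem 9. To prepare for it, suppose Definitions 4 and 6 hold, and attach to each window the quadratic form
$$
Q_{i,r}(y,f)=\|z\|_h^2-\|w\|_h^2+\epsilon\left(\|x\|_h^2+\|w\|_h^2\right),
\qquad \epsilon=\frac{1-\gamma}{1+a}.\tag{6}
$$
We first bound this form independently of the window and the disturbance.

**Lemma 7.** *Suppose Definitions 4 and 6 hold, and $p_i(k)>0$ for all $\psi$, $i$, and $k$. Then $Q_{i,r}(y,f)\le\epsilon^{-1}\|y\|^2$ for every window and all $y$ and $f$.*

*Proof.* First let $y=0$, and write $r=\psi_h(t)$. Drive the member $\psi$ of the switched system from the zero state with
$$
\hat w(t+k)=\chi\{\theta(t)=i\}\,f_k(\theta(t+1),\dots,\theta(t+k)),\qquad 0\le k\le h,
$$
and with $\hat w=0$ at all other times. Then $\hat w\in\ell_e^2$. Call the output $\hat z$. The state is still zero at time $t$. Given $\theta(t)=i$, the signals on $t,\dots,t+h$ therefore have the same law as those of the window. Hence
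$$
p_i(t)\|z\|_h^2\le\|\hat z\|_{2,e}^2\le\gamma^2\|\hat w\|_{2,e}^2=\gamma^2p_i(t)\|w\|_h^2 .
$$
Dividing by $p_i(t)$ gives
$$
\|z\|_h\le\gamma\|w\|_h\qquad\text{when }y=0.\tag{7}
$$

For general $y$, linearity, (7), and Lemma 5 give $\|z\|_h\le\gamma\|w\|_h+\sqrt a\,\|y\|$. By convexity of the square, with weights $\gamma$ and $1-\gamma$,
$$
\|z\|_h^2\le\gamma\|w\|_h^2+\frac{a}{1-\gamma}\|y\|^2 .
$$
Combining this with (5), we obtain
$$
Q_{i,r}(y,f)\le\big(\gamma-1+\epsilon(1+a)\big)\|w\|_h^2+\Big(\frac a{1-\gamma}+\epsilon a\Big)\|y\|^2 .
$$
The first coefficient is zero. Since $\epsilon a<1$, the second is at most $(a+1)/(1-\gamma)=\epsilon^{-1}$. ∎

Maximizing over the disturbance produces the finite-horizon storage matrices.

**Lemma 8.** *Under the hypotheses of Lemma 7, there are matrices $Z(i,r)\in\mathbb S_n$, one for each window, such that*
$$
\epsilon I\le Z(i,r)\le\epsilon^{-1}I\tag{8}
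$$
*and, whenever $r\in\Psi_h$ with $h\ge1$,*
$$
\mathcal B\Big(i,\ \sum_{j=1}^N\pi_{ij}(r_1)Z(j,r_{2:h}),\ Z(i,r)\Big)\le-\epsilon I.\tag{9}
$$

*Proof.* Write $Q_{i,r}(y,f)=y^{\mathsf T}Ry+2f^{\mathsf T}Sy-f^{\mathsf T}Wf$ with $R$ and $W$ symmetric. By Lemma 7, this is bounded above in $f$ for each $y$. Hence $W\ge0$, and the range of $S$ is orthogonal to $\ker W$. So $S=WK$ for some matrix $K$, and
$$
Q_{i,r}(y,f)=y^{\mathsf T}(R+K^{\mathsf T}WK)y-(f-Ky)^{\mathsf T}W(f-Ky).
$$
The matrix $Z(i,r)=R+K^{\mathsf T}WK$ therefore satisfies
$$
y^{\mathsf T}Z(i,r)y=\max_{f\in F_h}Q_{i,r}(y,f).\tag{10}
$$
Lemma 7 and $Q_{i,r}(y,0)\ge\epsilon\|y\|^2$ give (8).

Let $h\ge1$. Choosing $f\in F_h$ amounts to choosing freely a first input $u=f_0$ and continuations $f^1,\dots,f^N\in F_{h-1}$, where $f^j_k(\cdot)=f_{k+1}(j,\cdot)$. Conditioning on $\theta(1)$ gives
$$
\begin{aligned}
Q_{i,r}(y,f)={}&\|C(i)y+D(i)u\|^2-\|u\|^2+\epsilon\left(\|y\|^2+\|u\|^2\right)\\
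&+\sum_{j=1}^N\pi_{ij}(r_1)\,Q_{j,r_{2:h}}\big(A(i)y+B(i)u,\ f^j\big).
\end{aligned}
$$
Fix any $y$ and $u$, and let each $f^j$ maximize its own term. The left side is at most $y^{\mathsf T}Z(i,r)y$. By (10) and (3), the resulting inequality is (9) evaluated at $(y,u)$. ∎

**Theorem 9** (Thm. 28 of [1], with an explicit horizon). *Suppose $p_i(k)>0$ for every $\psi\in\Psi$, $i\in\mathcal N$, and $k\in\mathbb N_0$. With disturbances as in Definition 1, the following are equivalent.*

*(a) The system $(\mathcal G,\Pi,\Psi,p(0))$ is uniformly exponentially mean square stable and uniformly mean square strictly contractive.*

*(b) For some $M\in\mathbb N_0$, there is a function $X:\mathcal N\times\Psi_M\to\mathbb S_n^+$ with*
$$
\mathcal B\Big(i,\ \sum_{j=1}^N\pi_{ij}(r_1)X(j,r_{2:M+1}),\ X(i,r_{1:M})\Big)<0\tag{11}
$$
*for all $i\in\mathcal N$ and $r\in\Psi_{M+1}$.*

*If (a) holds, every integer $M\ge(1+a)^2/(1-\gamma)^2$ can be used in (b), where $a$ is the constant of Lemma 5.*

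*Proof.* Assume (a), and let $M\ge\epsilon^{-2}$. For $s\in\Psi_M$, define
$$
X(i,s)=\frac1{M+1}\sum_{h=0}^MZ(i,s_{1:h}).\tag{12}
$$
These matrices are positive definite by (8). Fix $i\in\mathcal N$ and $r\in\Psi_{M+1}$, and average (9) over the prefixes $r_{1:h}$, $h=1,\dots,M+1$. They all begin with $r_1$, and $\mathcal B$ is affine, so
$$
\mathcal B\Big(i,\ \sum_{j=1}^N\pi_{ij}(r_1)X(j,r_{2:M+1}),\ X(i,r_{1:M})+\Delta\Big)\le-\epsilon I,
$$
where, by (8),
$$
\Delta=\frac{Z(i,r)-Z(i,\emptyset)}{M+1}\le\frac{1}{\epsilon(M+1)}I<\epsilon I .
$$
Identity (4) now gives (11).

Conversely, assume (b). Only finitely many matrices are involved, so there is $\nu\in(0,1)$ such that all values of $X$ lie between $\nu I$ and $\nu^{-1}I$ and all left sides of (11) are at most $-\nu I$. Fix $\psi\in\Psi$ and $w\in\ell_e^2$, and put
$$
V(k)=\mathbf E\big[x^{\mathsf T}(k)X(\theta(k),\psi_M(k))x(k)\big].
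$$
For a deterministic initial state, $x(k+1)$ is determined by the modes and disturbances up to time $k$. We may therefore use (2) to average over $\theta(k+1)$ in $V(k+1)$. Then (3) and (11), with $r=\psi_{M+1}(k)$, give
$$
V(k+1)-V(k)+\mathbf E\|z(k)\|^2\le(1-\nu)\mathbf E\|w(k)\|^2-\nu\,\mathbf E\|x(k)\|^2.\tag{13}
$$
If $x(0)=0$, summing (13) and using $V\ge0$ yields $\|z\|_{2,e}^2\le(1-\nu)\|w\|_{2,e}^2$.

Next start the system at time $t$ from $\theta(t)=i$ and $x(t)=y$, with $w=0$. Inequality (13) holds for $k\ge t$ and implies $V(k+1)\le(1-\nu^2)V(k)$. Hence
$$
\mathbf E\big[\|\Phi(k,t)y\|^2\mid\theta(t)=i\big]\le\nu^{-2}(1-\nu^2)^{k-t}\|y\|^2 .
$$
Since $\nu$ does not depend on $\psi$, (a) follows. ∎

**Remark 10.** Apart from a small difference in the perturbation, the matrices $Z$ are the Riccati solutions of [1], where a single horizon is used to define $X$. The error in that construction is $Z(i,r)-Z(i,r_{1:M})$. It is shown to be small by means of Riccati comparison identities, a stability result for the worst-case feedback, and a product formula [1, Lems. 24–26]. The average (12) replaces all three. Defining $Z$ by (10) also removes the induction needed to show that the Riccati recursion is well defined [1, Lem. 18].

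The stability criterion needs neither a separate construction nor the hypothesis on $p_i(k)$.

**Corollary 11** (Thm. 10 of [1]). *Uniform exponential mean square stability of $(\mathcal G,\Pi,\Psi,p(0))$ is equivalent to the existence of $M\in\mathbb N_0$ and $X:\mathcal N\times\Psi_M\to\mathbb S_n^+$ with*
$$
A^{\mathsf T}(i)\Big(\sum_{j=1}^N\pi_{ij}(r_1)X(j,r_{2:M+1})\Big)A(i)-X(i,r_{1:M})<0\tag{14}
$$
*for all $i\in\mathcal N$ and $r\in\Psi_{M+1}$.*

*Proof.* Replace every $B(i)$, $C(i)$, and $D(i)$ by zero. Stability is unaffected, contractiveness is automatic, and (11) is equivalent to (14). Positivity of $p_i(k)$ was used only to obtain (7), which now holds because $z=0$. The proof of Theorem 9 therefore applies without that hypothesis. ∎

## IV. Examples

**Example 12.** When $B$, $C$, and $D$ vanish, $Q_{i,r}=\epsilon\|x\|_h^2-(1-\epsilon)\|w\|_h^2$ is maximized at $f=0$. The average (12) becomes
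$$
X(i,s)=\epsilon\sum_{k=0}^M\Big(1-\frac{k}{M+1}\Big)\mathbf E\big[\Phi^{\mathsf T}(k,0)\Phi(k,0)\big],
$$
with the expectation taken in the window $(i,s)$. This is a truncated Lyapunov series like that of [1, Lem. 8], but with linearly decreasing weights.

**Example 13.** The definition of $\ell_e^2$ in [1] does not mention nonanticipation, although the step there corresponding to (13) relies on it. To see that it is needed, take a scalar system with $N=2$ and $J=1$, with all initial and transition probabilities equal to $1/2$. Let
$$
A(i)=D(i)=0,\qquad B(i)=1,\qquad C(1)=6/5,\qquad C(2)=0 .
$$
With $M=0$, $X(1)=3/2$, and $X(2)=1/4$, the left sides of (11) are $\operatorname{diag}(-3/50,-1/8)$ and $\operatorname{diag}(-1/4,-1/8)$. Thus (b) holds. However, the anticipating input with $w(0)=\chi\{\theta(1)=1\}$ and $w(k)=0$ for $k\ge1$ gives $\|z\|_{2,e}=\tfrac65\|w\|_{2,e}$.

Sufficiency of the LMIs therefore fails if disturbances may depend on future modes. Our necessity proof does not depend on this convention, since it tests contractiveness only on finitely supported inputs that are functions of past and present modes.

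## V. Conclusion

For nonanticipating disturbances and positive mode probabilities, the bounded real lemma of Lutz and Stilwell follows from a uniform energy bound, one step of dynamic programming, and an average over horizons. The argument gives an explicit horizon at which the LMIs are feasible, and it contains their stability criterion as a special case.
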